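# F-PACE: Global Convergence and the Price of Simultaneous Learning in Episodic Nonlinear Incomplete-Information Differential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who repeatedly play a finite-horizon general-sum differential game while learning each other's costs. Following Peer-Aware Cost Estimation (PACE), they share an initial estimate and an equilibrium solver, and each best responds to the equilibrium of the estimated game. We assume control-affine dynamics with nondegenerate noise, compact convex input sets, and bounded costs that are affine in the private parameters and strongly convex in the agent's own input. The dependence on the state is arbitrary.

We prove that a gradient-type update with a sufficiently strong forgetting factor drives the Nash gap to zero from every initial estimate. No excitation, identifiability or uniqueness of equilibrium is needed, and the bound involves no dimension. State observations suffice when the input channels are independent.

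The bound is exponential in the horizon, and we show that this is unavoidable. In a fixed four-agent game with a unique equilibrium, every estimator used in this architecture needs exponentially many episodes. If the agents instead take turns departing from the common prediction, polynomially many episodes make that prediction an approximate equilibrium. We also give a two-agent game in which the update fails without forgetting.

## 1. Introduction

General-sum differential games describe shared control, driving and physical human-robot interaction (Başar and Olsder, 1998; Li et al., 2019). Their equilibria depend on the objectives of all agents, yet an agent usually knows only its own. It must infer the others from the behavior of peers who are learning at the same time.

Soltanian and Zhang (2025a) proposed PACE for this situation. All agents track the same cost estimates and solve the estimated game. Each then best responds to the resulting prediction using its true cost, and the estimates follow the gradient of the prediction error. Their convergence theorem concerns two-player linear quadratic games under persistent excitation. Their nonlinear version (Soltanian and Zhang, 2025b) works in simulation, and its convergence is left open.

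Two difficulties arise. The prediction loss is nonconvex. In addition, each agent plans for a trajectory that does not occur, because its peers also depart from the prediction. An observer may therefore see the first part of a plan and never see its purpose.

In this paper, we determine how much these difficulties cost in episodic games. Our algorithm, F-PACE, weights prediction errors by a forgetting factor within each episode. An action near the end of an episode depends little on plans that were never carried out, so late errors are the most reliable. We show that a suitable weight makes the mean update point toward the true parameters whenever the prediction is wrong.

**Contributions.** The results hold in the setting of Section 3, which includes a common initial estimate and a shared equilibrium solver.

**(1) Global Convergence.** F-PACE drives the prediction error and the Nash gap to zero for any number of agents, even with infinite-dimensional cost parameters (Theorem 1). A noise-free version holds for the predicted profile when the value functions are smooth (Theorem 2).

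**(2) Necessity of Forgetting.** With too little forgetting, two learners can stay far from equilibrium forever (Theorem 4).

**(3) The Price of Simultaneous Learning.** For a fixed number of agents, a fixed signal-to-noise ratio and polynomially bounded data, our bound grows as $e^{O(T\log T)}$ in the horizon $T$. If all agents best respond in every episode, then in the worst case every estimator needs $e^{\Omega(T)}$ episodes (Theorem 5). If they take turns, the bound for the predicted profile is polynomial (Theorem 3).

## 2. Related Works

**Learning from a Learner.** Liu et al. (2016) showed the bias caused by treating a learning peer as an expert, for one-step costs. The common estimates and private best responses used here are those of Soltanian and Zhang (2025a,b), which are the closest works. Best responses to commonly held beliefs also appear in Bayesian learning (Jordan, 1991), which requires a full posterior and an incomplete-information equilibrium in each round. PACE needs only a point estimate and a complete-information solver. We know of no earlier global guarantee for it in nonlinear games.

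**Learning Equilibria in Dynamic Games.** Policy gradient can fail even locally in linear quadratic games (Mazumdar et al., 2020). Recent guarantees for such games use an approximate potential (Plank and Zhang, 2026) or a contracting best-response map (Chu et al., 2026). Those methods need no equilibrium solver. We assume a solver and impose no such structure on the game.

**Inverse Optimal Control and Inverse Games.** Fitting a feedback equilibrium to data is nonconvex (Li et al., 2023). For a single expert, a difference of expected features separates a wrong cost from the true one (Abbeel and Ng, 2004; Ratliff et al., 2006; Bärmann et al., 2017). Theorem 3 is that argument in continuous time, combined with the performance difference identity (Kakade and Langford, 2002). Our sensitivities follow Neu and Szepesvári (2007). Alanqary et al. (2026) learn from responses to recommendations. Bergerault et al. (2026) learn a follower's reward in normal-form games and name dynamic games as an open direction.

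Exponential time weights are classical for backward stochastic differential equations (El Karoui et al., 1997) and for convexifying inverse problems (Klibanov, 1997). Here they control the interference between simultaneous learners.

## 3. Preliminaries

**Problem Statement.** Agents $k=1,\dots,N$, with $N\ge2$, control the system

$$dx=\Big(f+\sum_k g_ku_k\Big)dt+\sigma\,dW^u,\qquad 0\le t\le T,$$

from a given initial state. Agent $k$ has the cost

$$J_k(u;\theta_k)=\mathbb E^u\int_0^T\ell_k(t,u_k(t);\theta_k)\,dt,\qquad \ell_k(t,v;\theta_k)=\ell_k^0(t,v)+\langle\theta_k,\phi_k(t,v)\rangle .$$

All coefficients, including $\ell_k^0$ and $\phi_k$, may depend on time and on the state path so far. We suppress this dependence. The parameter $\theta_k$ is private. It belongs to a known closed convex subset $\Theta_k$ of a separable Hilbert space. Everything else is common knowledge and is called the *task*.

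We use the weak formulation. The matrix $\sigma$ is invertible, and $dx=f\,dt+\sigma\,dW$ has a strong solution, so $x$ and the Brownian motion $W$ generate the same filtration $\mathcal F_t$. A policy is a progressively measurable process with values in an input set $U_k$, that is, a feedback law on the state path. Put $h_k=\sigma^{-1}g_k$ and $h=[h_1\cdots h_N]$. A profile $u$ induces the law $\mathbb P^u$ under which $dW^u=dW-hu\,dt$ is Brownian.

We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ for the operator norm. Hats denote estimates and predictions, and $-k$ denotes the peers of $k$.

**Assumption 1.** Each $U_k$ is compact and convex, and $\prod_kU_k$ has diameter at most $D$. We have $\|h\|_{\rm op}\le\kappa$. The functions $\ell_k^0$ and $\phi_k$ are continuously differentiable in $v$. For every parameter in $\Theta_k$, the cost $\ell_k$ is $1$-strongly convex in $v$, and $|\ell_k|,\ |\phi_k|,\ \|\partial_v\phi_k\|\le b$.

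For example, the unknown state cost may be any function in a ball of a reproducing kernel Hilbert space with a bounded kernel.

**Assumption 2.** One of the following holds.

- The agents observe only the state, and $h$ has a left inverse $h^+$ with $\|h^+\|_{\rm op}\le\varsigma$. We set $dy=h^+\sigma^{-1}(dx-f\,dt)$.
- The agents also observe the inputs. We set $dy=u\,dt$ and $\varsigma=0$.

In both cases $y$ is known to all agents, and $dy_k=u_k\,dt+\nu_k\,dW^u$ with $\|\nu_k\|_{\rm op}\le\varsigma$.

**Nash Equilibrium.** The Nash gap of a profile in the true game is

$$\operatorname{Gap}(u)=\sum_k\Big(J_k(u;\theta_k)-\inf_vJ_k(v,u_{-k};\theta_k)\Big).$$

It vanishes exactly at Nash equilibria.

**Assumption 3.** The agents share a measurable solver that returns a Nash equilibrium of the complete-information game for each $\hat\theta\in\prod_k\Theta_k$.

The solver may choose among equilibria discontinuously. Equilibria exist, for example, when the data depend only on $(t,x(t))$, $f$ is bounded, and $\sigma$ is Lipschitz and bounded with bounded inverse (Hamadène et al., 1997). The Isaacs condition required there holds because each agent's Hamiltonian has a unique minimizer, which depends continuously on its own costate alone.

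**Best Responses.** Given a profile $\hat u$, define

$$H_k(v,z;\theta_k)=\ell_k(t,v;\theta_k)+z\cdot h_k(v-\hat u_k).$$

The Hamilton–Jacobi–Bellman equation of agent $k$ takes the backward form

$$dY_k=-\min_{v\in U_k}H_k(v,Z_k;\theta_k)\,dt+Z_k\cdot dW^{\hat u},\qquad Y_k(T)=0. \tag{1}$$

Its driver is Lipschitz in $Z_k$, so it has a unique square-integrable solution (El Karoui et al., 1997). Changing measure in (1) gives, for every policy $v$,

$$J_k(v,\hat u_{-k};\theta_k)-Y_k(0)=\mathbb E^{(v,\hat u_{-k})}\int_0^T\Big(H_k(v,Z_k;\theta_k)-\min H_k(\cdot,Z_k;\theta_k)\Big)dt.$$

The same identity holds conditionally at later times. Thus $Y_k$ is the optimal cost-to-go, and the unique best response is the pointwise minimizer in (1).

## 4. F-PACE for Solving Incomplete Information Nonlinear Differential Games

Learning proceeds in rounds $j=1,2,\dots$. Round $j$ consists of $n_j$ independent episodes of one task, and these episodes form the history stack. The task may change between rounds as a measurable function of the past, provided that the assumptions hold with the same constants.

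### F-PACE: Policy Update

All agents hold the same estimate $\hat\theta$ and compute the same equilibrium $\hat u$ of the estimated game. Agent $k$ solves (1) with its true parameter and plays the best response $u_k$ to $\hat u_{-k}$.

**Definition 1.** The *prediction error* and the *residual* of a round are

$$\mathcal E=\mathbb E^u\int_0^T|u-\hat u|^2dt,\qquad \mathcal R=\operatorname{Gap}(\hat u)+\mathcal E .$$

A small residual means that the prediction is nearly an equilibrium of the true game and that the agents nearly follow it.

### F-PACE: Belief Update

Every agent can compute the predicted features-to-go $\psi_k$ and their martingale integrand $\zeta_k$:

$$\psi_k(t)=\mathbb E^{\hat u}\Big[\int_t^T\phi_k(s,\hat u_k)\,ds\,\Big|\,\mathcal F_t\Big],\qquad d\psi_k=-\phi_k(t,\hat u_k)\,dt+\zeta_k\,dW^{\hat u}.$$

For a forgetting rate $\lambda\ge0$, define

$$\Psi_k=\partial_v\phi_k(t,\hat u_k)+\zeta_kh_k,\qquad G_k=\int_0^Te^{-\lambda(T-t)}\,\Psi_k\,(dy_k-\hat u_k\,dt). \tag{2}$$

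In a smooth Markov model, $\zeta_kh_k=(\nabla_x\psi_k)g_k$.

**Remark 1.** Suppose that $\ell_k=\frac12|v|^2+\langle\theta_k,\phi_k(t,x)\rangle$ and that the input constraints are inactive. Then $-\Psi_k^*$ is the formal derivative of $\hat u_k$ in $\hat\theta_k$, with $\hat u_{-k}$ held fixed. Hence $G_k$ estimates the gradient of the weighted squared error in the predicted input. The proofs use only definition (2).

> **Algorithm 1: F-PACE for agent $k$**
>
> **Initialize** a common estimate $\hat\theta^1\in\prod_i\Theta_i$. In each round $j$:
>
> 1. **Prediction.** Compute the equilibrium $\hat u^j$ for $\hat\theta^j$.
> 2. **Policy update.** Play the true best response $u_k^j$ to $\hat u^j_{-k}$ for $n_j$ episodes.
> 3. **Gradient.** For every agent $i$, including $i=k$, average $G_i$ over these episodes to obtain $\bar G_i^j$.
> 4. **Parameter update.** Set $\hat\theta_i^{j+1}=\operatorname{Proj}_{\Theta_i}(\hat\theta_i^j-\alpha\bar G_i^j)$ for every $i$.

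Steps 1, 3 and 4 use only shared information, so the estimates remain common. Define the signal-to-noise rate $\Lambda=\kappa^2D^2$ and the constants

$$\lambda_*=4\Lambda\log(1+16N\kappa^2bT),\qquad B^2=2b^2T+8\kappa^2b^2T^2(1+\Lambda T).$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\lambda\ge\lambda_*$ and $0<\alpha\le1/(32B^2)$. For every initial estimate and every $K$, Algorithm 1 satisfies*

$$\sum_{j=1}^K\mathbb E\,\mathcal R_j\le4e^{\lambda T}\Big(\frac{|\hat\theta^1-\theta|^2}{\alpha}+2\alpha N\varsigma^2B^2\sum_{j=1}^K\frac1{n_j}\Big). \tag{3}$$

*The profile actually played satisfies*

$$\operatorname{Gap}(u^j)\le3NB\,e^{\Lambda T/2}\sqrt{\mathcal E_j}. \tag{4}$$

*In particular, if $\varsigma=0$ or $\sum_j1/n_j<\infty$, then almost surely $\sum_j\mathcal R_j<\infty$ and $\operatorname{Gap}(u^j)\to0$.*

**Proof.** See Appendix A. ∎

With state observations and one episode per round, the choice $\alpha=K^{-1/2}/(32B^2)$ gives an average expected residual of order $K^{-1/2}$.

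**Remark 2.** The estimates need not approach $\theta$, since different costs may produce the same behavior. They do so under an excitation condition. If $\varsigma=0$ and $\mathcal R_j\ge\mu|\hat\theta^j-\theta|^2$ in every round, then (10) below shows that $\mathbb E|\hat\theta^j-\theta|^2$ contracts by the factor $1-\alpha\mu e^{-\lambda T}/4$ per round.

**Noise-Free Games.** Smoothness can take the place of noise. Let $\sigma=0$, let the data and policies be functions of $(t,x)$, and write $g=[g_1\cdots g_N]$ and $\mathcal D=\partial_t+(f+g\hat u)\cdot\nabla_x$. Replace $h_k$ by $g_k$ and $\zeta_k$ by $\nabla_x\psi_k$. The equations above become

$$\mathcal DV_k=-\min_vH_k(v,\nabla_xV_k;\theta_k),\qquad \mathcal D\psi_k=-\phi_k(\hat u_k). \tag{5}$$

Let $V_k$ and $\hat V_k$ be the best-response value functions for $\theta_k$ and $\hat\theta_k$.

**Theorem 2.** *Consider the noise-free game with observed inputs, a shared solver, closed convex input sets and differentiable costs that are $1$-strongly convex in $v$. Assume that $\|g\|_{\rm op}\le\bar g$ and that, in every round:*

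- *$V_k,\hat V_k,\psi_k$ are $C^1$ solutions of (5) on the whole state space, with the minima attained by $u_k$ and $\hat u_k$;*
- *$\hat V_k-\langle\hat\theta_k-\theta_k,\psi_k\rangle-V_k$ has an $M$-Lipschitz gradient in $x$, where $M>0$;*
- *the played trajectory exists on $[0,T]$, and $\int_0^T\|\Psi_k\|^2dt\le B_0^2$ along it.*

*If $\lambda\ge2NM\bar g^2$ and $0<\alpha\le1/(4B_0^2)$, then $\sum_j\mathcal R_j\le4e^{\lambda T}|\hat\theta^1-\theta|^2/\alpha$.*

**Proof.** See Appendix A. ∎

**Remark 3.** Theorem 2 covers linear quadratic games with continuous time-varying coefficients and bounded initial states. It suffices that the unknown weights $Q_k\succeq0$ and $R_k\succeq I$ range over a compact convex set on which the coupled Riccati differential equations are solvable on $[0,T]$. All the functions above are then quadratic with uniformly bounded coefficients. Two agents with injective $g_k$ can recover each other's input from $\dot x$, even when they share an actuator.

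**Taking Turns.** Consider the following variant of Algorithm 1. After the prediction is computed, a public coin selects one agent uniformly. Only that agent best responds and only its parameter is updated. The others play the prediction.

**Theorem 3.** *Under Assumptions 1–3, with $\lambda=0$ and $0<\alpha\le1/(32B^2)$, this variant satisfies*

$$\sum_{j=1}^K\mathbb E\,\mathcal R_j\le N\Big(\frac{|\hat\theta^1-\theta|^2}{\alpha}+2\alpha\varsigma^2B^2\sum_{j=1}^K\frac1{n_j}\Big).$$

**Proof.** See Appendix A. ∎

## 5. Counterexamples

Theorem 3 has neither a forgetting factor nor an exponential constant. Two examples show that both are needed when all agents respond in the same episode. Each example is a single fixed task with observed inputs. It satisfies Assumptions 1–3 and has exactly one Nash equilibrium for every parameter value. Its coefficients depend on the state path.

### Example 1: Learning Without Forgetting

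Two agents work for prizes that they expect to collect late in the episode. Each agent's effort reduces the other's prize, and neither expects the other to work. When both work, the prizes almost always disappear. The data then show effort with no visible purpose, and the mean update moves away from the true parameters.

**Theorem 4.** *For arbitrarily large $T$, there is a two-agent game with $\kappa=1$, $D^2=8$, $b=7$, $\Theta_k=[0,1]$ and $\theta=(1,1)$ that has the following property. Let $0\le\lambda\le1/400$, $\hat\theta^1=0$ and $\sum_j1/n_j<\infty$. For all sufficiently small $\alpha$, with probability at least $1/2$, Algorithm 1 has $\operatorname{Gap}(\hat u^j)\ge1$ and $\operatorname{Gap}(u^j)\ge1$ in every round.*

**Proof.** See Appendix B. ∎

In this game, Theorem 1 gives convergence with a forgetting rate of order $\log T$.

### Example 2: The Price of Simultaneous Learning

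An *estimator* is any rule, possibly randomized, that chooses a common estimate before each episode from all past states and inputs. There is no limit on its computation. All agents best respond to the equilibrium of the estimated game.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for arbitrarily large $T$, there is a four-agent game with the following properties.*

1. *It has $\kappa=1$, $D=4$ and $b=O(T^3)$, and all dimensions are $O(T)$. Two agents have parameters in unit balls, and the other two have known costs.*
2. *For every estimator there is a true parameter for which, with probability at least $1/2$, both $\operatorname{Gap}(\hat u^j)$ and $\operatorname{Gap}(u^j)$ are at least $1/40$ in every episode $j\le e^{cT}$.*

**Proof.** See Appendix C. ∎

In the same game, Theorem 1 bounds the total expected residual by $e^{O(T\log T)}$, and Theorem 3 bounds it by a polynomial in $T$. The exponent in Theorem 1 is therefore optimal up to a logarithm. The exponential cost comes from the agents responding simultaneously, whichever estimator they use.

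## 6. Conclusion and Future Works

Under Assumptions 1–3, forgetting makes the Nash gap of peer-aware learning vanish from every initial estimate in episodic nonlinear games. Simultaneous learning can still be exponentially slower than learning in turns.

The results do not select one equilibrium when several exist, and they do not address the cost of computing it. They also assume that agents best respond within each episode and do not manipulate later estimates. Learning along one infinite-horizon trajectory and removing the logarithm between Theorems 1 and 5 remain open.

## Appendix A: Proofs of Theorems 1–3

Fix a round. Write $\tilde\theta=\hat\theta-\theta$ and $w(t)=e^{-\lambda(T-t)}$. Let $u_k$ be the true best response to $\hat u_{-k}$, and put $\delta_k=u_k-\hat u_k$.

The first lemma contains standard BMO-type estimates (see Delbaen and Tang, 2010). We prove them to record the constants.

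**Lemma A.1 (Energy Bounds).**

*(a) Let $u,u'$ be any profiles, and let $\varphi$ be a Hilbert-valued progressively measurable process with $|\varphi|\le b$. Write $\psi(t)=\mathbb E^{u'}[\int_t^T\varphi\,ds\mid\mathcal F_t]$ and $d\psi=-\varphi\,dt+\zeta\,dW^{u'}$. Then*

$$\mathbb E^u\Big[\int_t^T\|\zeta\|^2ds\,\Big|\,\mathcal F_t\Big]\le4b^2T^2(1+\Lambda T).$$

*(b) Let $p,q\ge0$ be progressively measurable, with $q$ bounded and $\mathbb E[\int_t^Tp^2ds\mid\mathcal F_t]\le C$ for all $t$. Then*

$$\mathbb E\Big(\int_0^Tpq\,dt\Big)^2\le4C\,\mathbb E\int_0^Tq^2dt.$$

**Proof.** (a) We have $|\psi(s)|\le b(T-s)$ and $dW^{u'}=dW^u+h(u-u')\,ds$, where $|h(u-u')|^2\le\Lambda$. Stop when $\int_t^\cdot\|\zeta\|^2ds$ reaches a fixed level, and let $I$ be the conditional expectation of the stopped integral. Itô's formula for $|\psi|^2$ gives

$$I\le2b^2T^2+2bT\sqrt{\Lambda TI}\le2b^2T^2(1+\Lambda T)+I/2 .$$

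Rearrange and let the level tend to infinity.

(b) Put $A_t=\int_0^tpq\,ds$, which is square integrable. Fubini's theorem and conditioning give

$$\mathbb E\int_0^Tp^2A^2dt=\mathbb E\int_0^T\Big(\int_s^Tp^2dt\Big)d(A_s^2)\le C\,\mathbb EA_T^2.$$

Hence $\mathbb EA_T^2=2\,\mathbb E\int Apq\,dt\le2(C\,\mathbb EA_T^2)^{1/2}(\mathbb E\int q^2dt)^{1/2}$. ∎

Part (a) shows that $\mathbb E[\int_t^T\|\Psi_k\|^2ds\mid\mathcal F_t]\le B^2$ under every profile. It also shows that the stochastic integrals below have mean zero. Now

$$G_k=\int_0^Tw\Psi_k\delta_k\,dt+\int_0^Tw\Psi_k\nu_k\,dW^u.$$

Apply part (b) to the first term and Itô's isometry to the second. For an average over $n$ episodes, this gives

$$\mathbb E\bar G_k=\mathbb E\int_0^Tw\Psi_k\delta_k\,dt,\qquad \mathbb E|\bar G_k|^2\le8B^2\,\mathbb E\int_0^Tw|\delta_k|^2dt+\frac{2\varsigma^2B^2}{n}. \tag{6}$$

**Lemma A.2 (The Gap Process).** *Let $\Gamma_k(t)$ be agent $k$'s true cost-to-go under $\hat u$, minus $Y_k(t)$. Then $0\le\Gamma_k\le2bT$, $\Gamma_k(T)=0$ and $\sum_k\Gamma_k(0)=\operatorname{Gap}(\hat u)$. There are processes $a_k\ge0$ and $z_k$ such that*

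$$d\Gamma_k=-a_k\,dt+z_k\cdot dW^{\hat u}, \tag{7}$$

$$\langle\tilde\theta_k,\Psi_k\delta_k\rangle\ge\tfrac12|\delta_k|^2+a_k-z_k\cdot h_k\delta_k. \tag{8}$$

**Proof.** The first claims follow from the definition. Let $(\hat Y_k,\hat Z_k)$ solve (1) with $\hat\theta_k$. Since $\hat u$ is an equilibrium of the estimated game, the minimizer in that equation is $\hat u_k$. The cost is affine in the parameter, so

$$\Gamma_k=\hat Y_k-\langle\tilde\theta_k,\psi_k\rangle-Y_k.$$

This gives (7) with

$$z_k=\hat Z_k-\zeta_k^*\tilde\theta_k-Z_k,\qquad a_k=H_k(\hat u_k,Z_k;\theta_k)-H_k(u_k,Z_k;\theta_k)\ge0.$$

First-order optimality of $\hat u_k$ on the convex set $U_k$ gives

$$0\le\partial_vH_k(\hat u_k,\hat Z_k;\hat\theta_k)\cdot\delta_k=\partial_vH_k(\hat u_k,Z_k;\theta_k)\cdot\delta_k+\langle\tilde\theta_k,\Psi_k\delta_k\rangle+z_k\cdot h_k\delta_k .$$

By strong convexity, the first term on the right is at most $-a_k-\frac12|\delta_k|^2$. This proves (8). ∎

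**Lemma A.3 (Forgetting Gives a Descent Direction).** *If all agents best respond and $\lambda\ge\lambda_*$, then*

$$\sum_k\langle\tilde\theta_k,\mathbb E^uG_k\rangle\ge\tfrac12e^{-\lambda T}\operatorname{Gap}(\hat u)+\tfrac14\,\mathbb E^u\int_0^Tw|\delta|^2dt .$$

**Proof.** Put $c_0=1/(2N\kappa^2)$, $X=2bT/c_0$ and $\beta=4\log(1+4X)$, so that $\lambda_*=\Lambda\beta$. Define $F$ on $[0,2bT]$ by

$$F(0)=0,\qquad F'(\gamma)=\frac12+\frac1\beta\log\Big(1+\frac{\beta\gamma}{c_0}\Big).$$

Then $F''(\gamma)=1/(c_0+\beta\gamma)$ and $F(\gamma)\ge\gamma/2$. Since

$$e^{\beta/2}\ge(1+4X)(1+\beta/4)\ge1+\beta X,$$

we also have $\frac12\le F'\le1$.

Under $\mathbb P^u$ we have $dW^{\hat u}=dW^u+h\delta\,dt$. Itô's formula for $wF(\Gamma_k)$ therefore gives

$$0=w(0)F(\Gamma_k(0))+\mathbb E^u\int_0^Tw\Big[\lambda F+(z_k\cdot h\delta-a_k)F'+\tfrac12F''|z_k|^2\Big]dt,$$

where $F$ and its derivatives are evaluated at $\Gamma_k$. Multiply (8) by $w$, integrate, and add this identity. With $r_k=F'h\delta-h_k\delta_k$, we obtain

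$$\begin{aligned}\langle\tilde\theta_k,\mathbb E^uG_k\rangle\ge{}&w(0)F(\Gamma_k(0))\\&+\mathbb E^u\int_0^Tw\Big[\tfrac12|\delta_k|^2+(1-F')a_k+\lambda F+z_k\cdot r_k+\tfrac12F''|z_k|^2\Big]dt.\end{aligned} \tag{9}$$

The vector $r_k$ is the image under $h$ of the vector with blocks $(F'-1)\delta_k$ and $F'\delta_{-k}$. Hence $|r_k|\le\kappa|\delta|$. Minimizing over $z_k$ and using $\kappa^2|\delta|^2\le\Lambda$ gives

$$z_k\cdot r_k+\tfrac12F''|z_k|^2\ge-\tfrac12\kappa^2|\delta|^2(c_0+\beta\Gamma_k)\ge-\frac{|\delta|^2}{4N}-\frac{\lambda_*\Gamma_k}{2}.$$

The last term is absorbed by $\lambda F\ge\lambda_*\Gamma_k/2$, and $(1-F')a_k\ge0$. Summing (9) over $k$ proves the lemma. ∎

**Proof of Theorem 1.** Condition on the past and on the task of round $j$, and put $I=\mathbb E^u\int_0^Tw|\delta|^2dt$. Projection does not increase the distance to $\theta$. Lemma A.3 and (6) give

$$\mathbb E|\tilde\theta^{j+1}|^2\le|\tilde\theta^j|^2-\alpha e^{-\lambda T}\operatorname{Gap}(\hat u^j)-\Big(\frac\alpha2-8\alpha^2B^2\Big)I+\frac{2\alpha^2N\varsigma^2B^2}{n_j}.$$

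Since $8\alpha B^2\le\frac14$ and $I\ge e^{-\lambda T}\mathcal E_j$,

$$\mathbb E|\tilde\theta^{j+1}|^2\le|\tilde\theta^j|^2-\frac\alpha4e^{-\lambda T}\mathcal R_j+\frac{2\alpha^2N\varsigma^2B^2}{n_j}. \tag{10}$$

Taking full expectations and summing proves (3).

To prove (4), fix a policy $v$ of agent $k$. Let $\bar Z$ be the martingale integrand of its true cost-to-go under $(v,\hat u_{-k})$. A change of measure gives

$$J_k(v,u_{-k};\theta_k)-J_k(v,\hat u_{-k};\theta_k)=\mathbb E^{(v,u_{-k})}\int_0^T\bar Z\cdot h_{-k}\delta_{-k}\,dt .$$

The density of $\mathbb P^{(v,u_{-k})}$ with respect to $\mathbb P^u$ has second moment at most $e^{\Lambda T}$. By Cauchy–Schwarz and Lemma A.1, the right side has absolute value at most

$$4\kappa bT\sqrt{1+\Lambda T}\,e^{\Lambda T/2}\sqrt{\mathcal E}\le\sqrt2\,Be^{\Lambda T/2}\sqrt{\mathcal E}.$$

This bound is uniform in $v$. Since $u_k$ is optimal against $\hat u_{-k}$, its suboptimality against $u_{-k}$ is at most twice the bound. Summing over $k$ proves (4).

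The almost sure statements follow from (3) by monotone convergence, and then from (4). ∎

**Proof of Theorem 2.** The function $\Gamma_k=\hat V_k-\langle\tilde\theta_k,\psi_k\rangle-V_k$ is the suboptimality of $\hat u_k$ from $(t,x)$, so it is nonnegative. Put $z_k=\nabla_x\Gamma_k$. The Lipschitz assumption gives

$$0\le\Gamma_k(t,x-z_k/M)\le\Gamma_k(t,x)-\frac{|z_k|^2}{2M},$$

which is Glaeser's inequality $|z_k|^2\le2M\Gamma_k$.

By (5), $\dot\Gamma_k=-a_k+z_k\cdot g\delta$ along the played trajectory. The proof of (8) is unchanged. Integrating the derivative of $w\Gamma_k$ and combining it with (8) gives

$$\langle\tilde\theta_k,G_k\rangle\ge w(0)\Gamma_k(0)+\int_0^Tw\Big[\tfrac12|\delta_k|^2+\lambda\Gamma_k+z_k\cdot g_{-k}\delta_{-k}\Big]dt .$$

Moreover,

$$|z_k\cdot g_{-k}\delta_{-k}|\le\sqrt{2M\Gamma_k}\,\bar g|\delta|\le\lambda\Gamma_k+\frac{M\bar g^2}{2\lambda}|\delta|^2\le\lambda\Gamma_k+\frac{|\delta|^2}{4N}.$$

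The conclusion of Lemma A.3 follows. Cauchy–Schwarz gives $\sum_k|G_k|^2\le B_0^2\int w|\delta|^2dt$. Hence (10) holds with $\varsigma=0$, and summing it completes the proof. ∎

**Proof of Theorem 3.** Suppose that agent $k$ is selected. Under the played law, $dW^{\hat u}$ has drift $h_k\delta_k$. Equation (7) gives

$$\Gamma_k(0)=\mathbb E\int_0^T(a_k-z_k\cdot h_k\delta_k)\,dt.$$

By (8), $\langle\tilde\theta_k,\mathbb EG_k\rangle\ge\Gamma_k(0)+\mathcal E_j/2$. Together with (6), this yields

$$\mathbb E|\tilde\theta^{j+1}|^2\le|\tilde\theta^j|^2-2\alpha\Gamma_k(0)-\tfrac34\alpha\mathcal E_j+2\alpha^2\varsigma^2B^2/n_j .$$

After averaging over $k$, the two subtracted terms total at least $\alpha\,\mathbb E\mathcal R_j/N$. Sum over $j$. ∎

## Appendix B: Proof of Theorem 4

**Lemma B.1 (One Mover at a Time).** *Let Assumption 1 hold. Suppose that finitely many stopping times divide $[0,T]$ into intervals, on each of which only one specified agent can have $h_k\ne0$. Then every parameter value gives exactly one Nash equilibrium.*

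**Proof.** By (1), a profile is an equilibrium exactly when each $u_k$ minimizes $\ell_k(t,v;\theta_k)+Z_k\cdot h_kv$ pointwise, where $Z_k$ is the integrand of its cost-to-go under that profile.

Work backward through the intervals, given the costs-to-go at the right endpoint. An agent with $h_k=0$ must minimize $\ell_k$, which determines its input. The mover's cost-to-go solves a scalar Lipschitz backward equation that involves no other input, and this determines the mover's input. The other costs-to-go are then conditional expectations. Each step has exactly one solution. ∎

**The Race Game.** Let $L$ be a large integer, and take $f=0$, $\sigma=I$ and horizon $19L$. The state is $(x_0,x_1,x_2)$. Agents $k=1,2$ choose inputs in

$$U_k=\{(s,v)\in\mathbb R\times\mathbb R^d:\ |v|\le s\le1\}.$$

We use two versions. In the first, $\eta=1$, $d=1$ and $\Theta_k=[0,1]$. In the second, $\eta=0$ and $\Theta_k$ is the unit ball of $\mathbb R^d$.

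The race consists of cycles. A cycle starts with stakes $S_1=S_2=2$ and runs stage 1, stage 2 and a lottery.

- **Stage $k$.** Let $\rho$ be the increment of $x_k-t/2$ since the stage began. The stake $S_k$ stays constant, while $S_{-k}=3-e^\rho$. The stage is completed when $\rho=\log2$. If $\rho$ reaches $-L$ first, the race stops.
- **Lottery.** Both stakes start at $1$ and follow the increments of $x_0$. If they reach $2$, the next cycle begins. If they reach $0$, the race stops.

The race also stops after $L$ cycles or at time $L$. The stakes are then frozen.

Let $\chi_k$ be the indicator that stage $k$ is running. The coordinate $x_k$ has drift $\chi_ks_k$, and $x_0$ is uncontrolled. Define

$$X_k(t)=L+\int_0^t\frac{\chi_k}{S_k}\Big(dx_k-\frac{dt}2\Big),\qquad \Pi_k=(1+2\eta)\,S_k(L)X_k(L).$$

A completed stage adds between $0$ and $\log2$ to $X_k$. An uncompleted stage adds between $-L$ and $\log2$. Hence $0\le X_k\le2L$ and $0\le\Pi_k\le18L$. The running cost is

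$$\ell_k=\tfrac12(s^2+|v|^2)+\eta\,\theta_k\chi_ks+4\Big(\frac s2-\theta_k\cdot v\Big)\mathbf 1\{L<t<L+\Pi_k\},$$

where the middle term is absent if $\eta=0$. Thus the prize $\Pi_k$ is the length of a late period in which agent $k$ can profit from its parameter. Lemma B.1 applies to this game.

**Lemma B.2.** *Let $|\hat\theta_k|\le\frac12$ and $|\theta_k|=1$ for both agents, and let $L$ be large.*

*(a) The prediction is $\hat u=0$. Agent $k$'s best response is $(\chi_k,0)$ on $[0,L]$, is $(1,\theta_k)$ on $(L,L+\Pi_k)$, and is zero afterward.*

*(b) When both agents play $(\chi_k,0)$ on $[0,L]$, the probability that some prize is positive is at most $5e^{-L/16}$.*

*(c) $\operatorname{Gap}(\hat u)\ge4L$ and $\operatorname{Gap}(u)\ge L/4$.*

**Proof.** (a) For $\hat\theta_k$, the running cost is at least $\frac12|u_k|^2$ and vanishes at zero. So $\hat u=0$.

For the true parameter, the smallest running cost during the prize period is $-1$, attained at $(1,\theta_k)$. When the peer plays zero, $S_k$ is a bounded martingale under any policy of agent $k$. The processes $S_k$ and $X_k$ never move at the same time, so

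$$\mathbb E\,S_k(L)X_k(L)=2L+\mathbb E\int_0^L\chi_k(s-\tfrac12)\,dt.$$

With optimal play after time $L$, the total cost is therefore

$$\mathbb E\int_0^L\Big[\tfrac12(s-\chi_k)^2+\tfrac12|v|^2+\eta\chi_k(1-s)\Big]dt-2(1+2\eta)L. \tag{11}$$

This is minimized by $(s,v)=(\chi_k,0)$.

(b) First remove the lower barrier, the cycle limit and the deadline. In every stage, $\rho$ has drift $\frac12$, so $e^{-\rho/2+t/8}$ is a martingale, with $t$ measured from the start of the stage. The stage duration $\tau$ thus satisfies $\mathbb Ee^{\tau/8}\le\sqrt2$. By Jensen's inequality, $\mathbb Ee^{\tau/16}\le2^{1/4}$.

The lottery duration $\tau'$ is the exit time of Brownian motion from $(-1,1)$. By symmetry it is independent of the outcome, and

$$\mathbb Ee^{\tau'/16}=1/\cos(8^{-1/2})\le16/15.$$

One cycle therefore has exponential moment at most $16\sqrt2/15<8/5$. Each lottery ends the race with probability $\frac12$. The time $\tau_0$ at which the stakes vanish satisfies

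$$\mathbb Ee^{\tau_0/16}\le\sum_{i\ge1}(4/5)^i=4.$$

Now restore the three restrictions. The deadline matters with probability at most $4e^{-L/16}$, and the cycle limit with probability at most $2^{-L}$. Since $e^{-\rho}$ is a martingale, each of at most $2L$ stages hits the lower barrier with probability at most $e^{-L}$. Adding these bounds proves (b).

(c) The zero profile costs zero, so the first bound follows from (11).

For the second, let agent 1 stay idle until time $L$ and then collect its prize. In the first stage $e^\rho$ is now a martingale. With probability at least $\frac12$, that stage is never completed. On this event $S_1(L)=2$ and $X_1(L)\ge L/2$, so $\Pi_1\ge L$. The deviation therefore costs at most $-L/2$. By (b), agent 1's cost under $u$ is at least $-90Le^{-L/16}$. ∎

**Proof of Theorem 4.** Use the version with $\eta=1$. While $\hat\theta\in[0,\frac12]^2$, Lemma B.2 applies and both gaps are at least $1$.

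The feature is $\phi_k=\chi_ks-4v\mathbf 1\{L<t<L+\Pi_k\}$. It is linear in the input and vanishes under $\hat u=0$. Hence $\psi_k=0$, and

$$G_k=\int_0^Lw\chi_k\,dt-4\int_L^{L+\Pi_k}w\,dt .$$

As $L\to\infty$, the first two stages are completed with probability tending to one, and their limiting durations are positive. So $\mathbb E^u\int_0^L\chi_k\,dt\ge p_0$ for an absolute constant $p_0>0$. It follows that

$$\mathbb E^uG_k\ge p_0e^{-19\lambda L}-360Le^{-L/16}.$$

This is positive for large $L$, because $19/400<1/16$. Also $|G_k|\le72L$.

Let $\mathcal M_k$ be the martingale with increments $\bar G_k^j-\mathbb E^uG_k$, stopped when the estimate leaves $[0,\frac12]^2$. Until then,

$$\hat\theta_k^{j+1}\le\max\{0,\ \hat\theta_k^j-\alpha(\bar G_k^j-\mathbb E^uG_k)\}.$$

Since $\hat\theta^1=0$, iteration gives $\hat\theta_k^{j+1}\le2\alpha\sup|\mathcal M_k|$. By Kolmogorov's maximal inequality, the probability of ever leaving the square is at most

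$$32\alpha^2(72L)^2\sum_j\frac1{n_j}.$$

This is at most $\frac12$ for small $\alpha$. ∎

## Appendix C: Proof of Theorem 5

The race hides the directions of the true parameters when both estimates are small. We add a probe that refutes a large estimate without revealing the true direction. A chain of forecasts lets the equilibrium itself choose between the race and the probe.

**The Game.** Put $d=\lfloor L/160000\rfloor$. Agents 1 and 2 are as in the race game with $\eta=0$. Agents 3 and 4 have known costs and inputs in the unit ball of $\mathbb R^{2d}$. Add a block $x'\in\mathbb R^d\times\mathbb R^d$ to the state.

Every agent always pays $\frac12|u_k|^2$. Inputs act on the state only where stated. The *displacement* of a coordinate block in a time slot is its increment, stopped when its norm first reaches $2L$. An episode has three phases.

1. **Forecasts.** There are slots $i=0,\dots,L$. Slot $0$ has length $L$ and the others have length $1$. The drift of $x'$ is agent 3's input for even $i$ and agent 4's input for odd $i$. Let $\xi_i$ be the displacement. The mover in slot $i$ is paid $8\,\xi_i\cdot\xi_{i+1}$.

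2. **Rare disclosure.** One time unit of uncontrolled noise decides an event $\mathcal A$ of probability $2^{-L}$. Agents $k=1,2$ then have one unit slot each, in which $v_k$ drives the $k$th half of $x'$. On $\mathcal A$, agent $k$ has the additional running cost $4(s/4-\theta_k\cdot v)$ in its slot. The two displacements form $\xi_{L+1}$.

3. **Final phase, of length $19L$.** Put $q=(q_1,q_2)=\xi_0/L$. If $|q|\le\frac12$, agents 1 and 2 play the race game. Otherwise the following probe takes three unit slots.
   - Agent 4 drives $x'$, with displacement $\xi_*$.
   - Agents $k=1,2$ in turn drive $x_k$ by $s_k$, with displacement $\omega_k$. In its slot, agent $k$ has the additional running cost $(1-30\,\theta_k\cdot q_k)s$.
   - Agent 4 is paid $8(\omega_1+\omega_2)\,\xi_*\cdot e_1$, where $e_1$ is a fixed unit vector.

All payments are made as negative running costs during one last unit of time. Thus $T=21L+4$, $\kappa=1$, $D=4$ and $b=O(L^3)$. Lemma B.1 gives a unique equilibrium for every parameter value.

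For large $L$, the expected time before stopping in a unit slot is at least $\frac12$ under every policy. Indeed, Doob's inequality bounds the probability of stopping early by $2d/(2L-1)^2$.

**Lemma C.1 (Amplification).** *Suppose that agent 3 or 4 moves in a unit slot and minimizes $\mathbb E[\frac12\int|v|^2dt-8\,m\cdot\xi]$, where $m$ is fixed and $\xi$ is the displacement. Under the optimal policy, $\mathbb E\xi$ is a nonnegative multiple of $m$, and*

$$\min\{2|m|,\tfrac14\}\le|\mathbb E\xi|\le1.$$

**Proof.** The upper bound follows from $|v|\le1$. If $m=0$, the optimal input is zero and $\mathbb E\xi=0$.

Let $m\ne0$. The problem is invariant under orthogonal maps fixing $m$, and its solution is unique. So $\mathbb E\xi$ is parallel to $m$. Put $\epsilon=\min\{8|m|,1\}$. Playing $\epsilon m/|m|$ until stopping has net expected gain at least

$$\tfrac12\big(8|m|\epsilon-\epsilon^2/2\big)\ge2|m|\epsilon.$$

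The optimal policy therefore has $8\,m\cdot\mathbb E\xi\ge2|m|\epsilon$, which gives the sign and the lower bound. ∎

**Lemma C.2 (The Equilibrium Announces the Estimate).** *For each $\hat\theta$ there is a vector $\bar v=(\bar v_1,\bar v_2)$ with $|\bar v|\le1$ such that:*

*(a) $\bar v_k$ is a nonnegative multiple of $\hat\theta_k$, and it is zero if $|\hat\theta_k|\le\frac14$;*

*(b) $|\bar v|=1$ if $|\hat\theta_k|>\frac12$ for some $k$;*

*(c) when agent 3 plays its equilibrium policy, $\mathbb P(|q-\bar v|>1/100)\le C(2/e)^d$ for an absolute constant $C$.*

**Proof.** We use backward induction. The equilibrium costs arising in the final phase depend on the earlier path only through $q$. Agents 1 and 2 therefore minimize their running costs during the disclosure phase. Off $\mathcal A$ they play zero. On $\mathcal A$, agent $k$ plays a vector $v_k$ in the direction of $\hat\theta_k$, with norm $\min\{1,2(|\hat\theta_k|-\frac14)_+\}$.

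Thus the conditional mean $m_{L+1}$ of $\xi_{L+1}$ at the end of slot $L$ is deterministic and has property (a). Its norm is at least $2^{-L}/4$ if some $|\hat\theta_k|>\frac12$.

The mover in slot $i$ is affected by $\xi_i$ only through the payment $8\,\xi_i\cdot\xi_{i+1}$. Apply Lemma C.1 for $i=L,\dots,1$. The resulting deterministic mean $m_1$ of $\xi_1$ is a nonnegative multiple of $m_{L+1}$, and

$$\min\{2^L|m_{L+1}|,\tfrac14\}\le|m_1|\le1.$$

Let $\bar v$ be the projection of $8m_1$ onto the unit ball. Then (a) and (b) hold.

For (c), let $W'$ be the noise driving $x'$ in slot $0$. Doob's inequality for $e^{|W'|^2/(4L)}$ gives

$$p:=\mathbb P\Big(\sup_{t\le L}|W'(t)|>L/200\Big)\le2^de^{-L/160000}\le(2/e)^d.$$

Under any policy, early stopping in slot $0$ occurs only on this event. Replacing $\xi_0$ by $\int_0^Lv\,dt$ therefore changes the expected payment by at most $8Lp$. After this replacement, the cost rate exceeds its minimum by at least $\frac12|v-\bar v|^2$. Comparing the optimal policy with the constant input $\bar v$ gives

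$$\mathbb E\int_0^L|v-\bar v|^2dt\le32Lp.$$

By Chebyshev's inequality, the time average of $v-\bar v$ has norm at most $1/200$, except with probability $O(p)$. Adding the noise bound proves (c). ∎

Let $|\theta_1|=|\theta_2|=1$. Call an estimate *uninformed* if $\theta_k\cdot\hat\theta_k\le|\hat\theta_k|/50$ for $k=1,2$.

**Lemma C.3.** *If the estimate is uninformed and $L$ is large, then both Nash gaps are at least $1/40$. Moreover, on the event $|q-\bar v|\le1/100$, agents 1 and 2 play as in Lemma B.2(a) if the race is selected, and play zero in the final phase if the probe is selected.*

**Proof.** Agents 3 and 4 have known costs, so they play their predicted policies. In particular, $q$ has the same law under $\hat u$ and $u$. Condition on a history before the final phase with $|q-\bar v|\le1/100$.

If the race is selected, then $|\bar v|<1$, so both estimates have norm at most $\frac12$. Lemma B.2 applies, and both conditional gaps exceed $1$.

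If the probe is selected, then $|\bar v|>0.49$, so $|\bar v_k|>0.34$ for some $k$. By Lemma C.2(a),

$$\hat\theta_k\cdot q_k>0.34/4-0.01>1/15.$$

That agent is therefore predicted to play $s=1$. For the true parameters, both agents have $\theta_k\cdot q_k\le0.03<1/30$, so both actually play zero. Under $\hat u$, the agent predicted to play $s=1$ gains at least $\frac12$ by playing zero.

Agent 4 predicts that $\mathbb E(\omega_1+\omega_2)\ge\frac12$. Lemma C.1 gives $|\mathbb E\xi_*|\ge\frac14$, so its expected input cost is at least $1/32$. Under $u$, its expected probe payment is zero whatever it does. It therefore gains at least $1/32$ by staying idle.

All these deviations occur only in the final phase. Hence each Nash gap is at least $(1-C(2/e)^d)/32\ge1/40$. ∎

**Proof of Theorem 5.** Draw $\theta_1,\theta_2$ independently and uniformly from the unit sphere. Define a reference run with the same estimator. In it, agents 3 and 4 follow the prediction, while agents 1 and 2 play $(\chi_k,0)$ during a race and zero at all other times.

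The reference run is independent of $\theta$. For a unit vector $a$, the spherical cap bound is $\mathbb P(\theta_k\cdot a>\epsilon)\le e^{-d\epsilon^2/2}$ (Ball, 1997). Each estimate in the reference run is therefore uninformed except with probability $2e^{-d/5000}$.

Call an episode *exceptional* if one of the following occurs:

- its estimate is not uninformed;
- $|q-\bar v|>1/100$;
- the event $\mathcal A$ occurs;
- the race is played and ends with a positive prize.

By Lemma C.3, the true run and the reference run apply the same inputs until one of these events is determined. Their laws agree up to that stopping time. The probability of an exceptional episode among the first $K$ is thus the same in both runs. By Lemmas B.2(b) and C.2(c), it is at most

$$K\big(2e^{-d/5000}+C(2/e)^d+2^{-L}+5e^{-L/16}\big).$$

Both $d$ and $L$ are proportional to $T$ up to constants. For a small absolute $c>0$, this bound is at most $\frac12$ when $K\le e^{cT}$ and $L$ is large.

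If no episode is exceptional, every estimate is uninformed, and Lemma C.3 bounds both gaps from below. This has probability at least $\frac12$ on average over $\theta$, and hence for some fixed $\theta$. ∎
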